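# What Does the Second Copy Buy? Shape-constrained Value Functions along Arbitrary Markov Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi and Glynn estimate a convex value function from a "two copy sample path," in which every visited state receives a second, independent successor. We ask whether the second copy provides anything that a longer path does not. For a bounded monotone or convex value function on the line, it decides whether estimation is possible uniformly over all chains. With one copy, the minimax squared error at the $N$ visited states stays bounded away from zero. With two copies it has order $((1-\gamma)^2N)^{-2/3}$, where $\gamma$ is the discount factor, and no recurrence, mixing or Lipschitz assumption is needed. The estimator is a fixed point projection whose jumps are restricted to places where the two copies pass a counting test. In the plane, no number of copies suffices, even when the value function is known to be a monotone function of one of the two coordinates.

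## 1 Introduction

This paper studies how the design of a simulation affects the estimation of a discounted value function whose shape is known. Convexity and monotonicity can often be read off from a model. Mixing times and Lipschitz constants are harder to bound, and they need not be finite. We therefore look for guarantees that use the shape alone.

Mousavi and Glynn (2013) proposed iterating a sampled Bellman operator and a least squares projection onto convex functions. They proved consistency under positive Harris recurrence, a bounded state space and a known slope bound. Their simulation draws two successors of each state and continues from only one of them.

Double sampling is usually introduced to remove the bias of a squared Bellman residual (Baird, 1995). A projection has no such bias, and Proposition 3.3 of Mousavi and Glynn remains true with a single successor. The second copy thus appears to double the cost in exchange for a constant factor in variance.

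We show that it can do much more. The table gives the order of the minimax squared error along the path, over all chains with a fixed discount factor.

| Information about the value function | One copy | Two copies |
|---|---|---|
| Monotone in a score taking $n\ge N$ values | $\min\{1,(\log n)/N\}^{2/3}$ | $N^{-2/3}$ |
| Monotone, or convex, on the line | $1$ | $N^{-2/3}$ |
| Monotone function of one of two coordinates, not known which | $1$ | $1$ |

Two properties are in tension. The successors on the path have almost the same empirical distribution as the path itself, which makes the Bellman equation stable. However, their noise determines the later design points. The second copies are independent given the path, but they can fall where the path never goes. Our method recovers stability for the second copies by allowing the fitted function to jump only at *balanced cuts*, which are identified from the data.

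Single-path guarantees commonly assume mixing (Antos et al., 2008; Duan and Wainwright, 2022) or, in regression, hypercontractivity (Ziemann and Tu, 2022). Lazaric et al. (2012) bound the error along the path without stationarity for linear classes. Martingale arguments also handle adaptive designs for classes with small uniform covers (Russo and Van Roy, 2013; Haußmann et al., 2026). Bounded monotone and convex functions have no finite uniform covers. Their sequential complexity, in the sense of Rakhlin et al. (2015), is maximal, because of the bisection argument of Littlestone (1988).

In the language of decoupling, the second copies form a tangent sequence (de la Peña and Giné, 1999). Bou-Rabee and de la Peña (2025) simulate this sequence to estimate stationary means. The result closest to our main tool is due to Block et al. (2024), who compare empirical norms on a sequence and on its tangent sequence. There are two differences.

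i.) They require every conditional law to have a bounded density with respect to one fixed measure. We allow any transition kernel.

ii.) Their comparison holds over the whole function class, which is impossible here (Example B.1). We observe the tangent sequence and use it to select a subclass on which the comparison holds.

Our contributions are as follows.

i.) We give an estimator that attains, on every chain, the rate $N^{-2/3}$ known from regression with independent errors (Mammen and van de Geer, 1997; Zhang, 2002). Its dependence on the discount factor is also optimal.

ii.) We determine the minimax rate with one copy for a fixed discount factor. It deteriorates with the number of bits in the score, while the two copy rate does not.

iii.) We extend the method to additional Lipschitz coordinates. We also prove that in the plane no branching of bounded depth suffices. In particular, the union of two classes that can each be estimated from two copies need not be estimable.

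Section 2 sets up the problem and Section 3 describes the method. Section 4 proves the norm comparison, and Section 5 uses it to bound the risk. Section 6 gives the minimax rates, and Section 7 treats higher dimensions.

## 2 Formulation

Let $X=(X_t:t\ge0)$ be a Markov chain on a standard Borel space $\mathcal X$, with arbitrary initial law and unknown kernel $P$. The reward $r$ is bounded and known. Let $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. The value function $V^*$ is the unique bounded fixed point of
$$Tf=r+\gamma Pf.$$
After an affine change of the reward, we assume $0\le V^*\le1$.

With *one copy* we observe $X_0,\dots,X_N$, where $N\ge2$. With *two copies* we also observe $\tilde X_1,\dots,\tilde X_N$. Given both sequences up to time $t$, the states $X_{t+1}$ and $\tilde X_{t+1}$ are independent with law $P(X_t,\cdot)$. Consequently, given the whole path $X$, the variables $\tilde X_{t+1}$ are independent with laws $P(X_t,\cdot)$.

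A stationary distribution need not exist. As in Theorem 5.2 of Mousavi and Glynn (2013), we measure the error along the path:
$$\|f\|_N^2=\frac1N\sum_{t=0}^{N-1}f(X_t)^2.$$

Shape is expressed through a known measurable *score* $s:\mathcal X\to\mathbb R$. For a chain on the line, the score is the state itself. We write $\mathrm{TV}$ for the total variation of a function on an ordered set. A convex function with values in $[0,1]$ has $\mathrm{TV}\le2$.

For $i\in\{1,2\}$ copies, define
$$R_i(N,n)=\inf_{\hat V}\ \sup\ \mathbb E\|\hat V-V^*\|_N^2.$$
The supremum runs over all models in which $s$ takes at most $n\le\infty$ values and $V^*$ is a nondecreasing function of $s$. The estimator knows $\mathcal X$, $s$, $r$ and $\gamma$. Define $R_i^{\rm cvx}(N)$ in the same way for models in which $\mathcal X\subset[0,1]$ and $V^*$ is the restriction of a convex function from $[0,1]$ to $[0,1]$.

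The letters $c$ and $C$ denote positive universal constants.

## 3 Balanced Fixed Point Projection

The method first selects the places where a jump is allowed. It then iterates a projection, using only the second copies as successors.

### 3.1 Balanced Cuts

Put $S_t=s(X_t)$ and $\tilde S_t=s(\tilde X_t)$, and let $Z$ be the finite set of all observed scores. A *cut* is an initial segment $D$ of $Z$, possibly $\emptyset$ or $Z$. The scores lying between $D$ and the $k$th second copy form the set
$$J_k(D)=D\,\triangle\,\{z\in Z:z\le\tilde S_k\}.$$

**Definition 3.1.** Let $b=15H\log N$. A cut $D$ is *balanced* if, for every $1\le k\le N$,
$$\sum_{t=k+1}^N\mathbf 1\{\tilde S_t\in J_k(D)\}\le\Big(1+\frac1H\Big)\sum_{t=k+1}^N\mathbf 1\{S_t\in J_k(D)\}+b.\tag{1}$$

With running counts, all cuts can be tested in $O(N^2)$ operations.

The balanced cuts divide $Z$ into *cells*. A cell is *occupied* if it contains one of $S_0,\dots,S_{N-1}$. Attach each unoccupied cell to the nearest occupied cell on its left, or to the first occupied cell if there is none. Call the resulting intervals *blocks*, and let $\mathcal G$ be the set of functions $Z\to[0,1]$ that are constant on blocks.

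### 3.2 The Iteration

We use one of two penalties. In both cases, put $\lambda=(NH/B)^{1/3}$ and $\Lambda=3\lambda+b+2$.

- **Monotone version.** Let $B=1$. Set $\mathrm{pen}(g)=0$ if $g$ is nondecreasing, and $\mathrm{pen}(g)=\infty$ otherwise.
- **Bounded variation version.** Fix $1\le B\le N$ and set $\mathrm{pen}(g)=\Lambda\,\mathrm{TV}(g)$. For a convex value function, take $B=2$.

For $y\in\mathbb R^N$, define
$$\Pi y=\arg\min_{g\in\mathcal G}\ \frac12\sum_{t<N}(y_t-g(S_t))^2+\mathrm{pen}(g).$$
Every block contains a design point, so the minimizer is unique. By convexity, $g=\Pi y$ satisfies
$$\sum_{t<N}(g(S_t)-y_t)(g(S_t)-h(S_t))\le\mathrm{pen}(h)-\mathrm{pen}(g)\qquad\text{for all }h\in\mathcal G.\tag{2}$$

> **Algorithm (Balanced Fixed Point Projection).**
>
> i.) Generate a two copy sample path and find its balanced cuts.
>
> ii.) Starting from $g_0=0$, set $g_{k+1}=\Pi y^k$, where $y^k_t=r(X_t)+\gamma g_k(\tilde S_{t+1})$.
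>
> iii.) Return $\hat V=\hat g\circ s$, where $\hat g=\lim_k g_k$.

**Proposition 3.2.** *On every sample, the iteration has a unique fixed point $\hat g$, and $\|g_k-\hat g\|_\infty\le\gamma^k$.*

*Proof.* As in Gordon (1995), it suffices to show that $\Pi$ is nonexpansive in the sup norm. Let $\|y-y'\|_\infty\le a$, $g=\Pi y$, $g'=\Pi y'$ and $u=(g-g'-a)_+$. The functions
$$g-u=g\wedge(g'+a),\qquad g'+u=(g-a)\vee g'$$
belong to $\mathcal G$, and
$$\mathrm{pen}(g-u)+\mathrm{pen}(g'+u)\le\mathrm{pen}(g)+\mathrm{pen}(g').$$
This is clear in the monotone version. In the other version it follows from $\mathrm{TV}(p\wedge q)+\mathrm{TV}(p\vee q)\le\mathrm{TV}(p)+\mathrm{TV}(q)$.

Apply (2) to $g$ with $h=g-u$ and to $g'$ with $h=g'+u$, and add:
$$0\ge\sum_{t<N}\big(g(S_t)-g'(S_t)-y_t+y'_t\big)u(S_t)\ge\sum_{t<N}u(S_t)^2.$$
Hence $u=0$, that is, $g\le g'+a$. The reverse bound follows by symmetry. ∎

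## 4 Empirical Norm Comparison

We first show that a cut fixed before the simulation passes the test. We then show that passing the test is enough for a norm comparison, however the cuts were chosen.

**Lemma 4.1.** *Let $D_0$ be a deterministic lower half-line, $\emptyset$ or $\mathbb R$. Then $D_0\cap Z$ is balanced with probability at least $1-N^{-4}$.*

*Proof.* Fix $k$. The set $J=D_0\triangle(-\infty,\tilde S_k]$ is known at time $k$. For $t>k$, given the past, $I_t=\mathbf 1_J(S_t)$ and $\tilde I_t=\mathbf 1_J(\tilde S_t)$ are independent Bernoulli variables with a common mean $p_t$.

Put $\epsilon=1/H$ and $\theta=\epsilon/3$. Then
$$e^\theta+e^{-(1+\epsilon)\theta}-2\le-\epsilon\theta+3\theta^2=0.$$
Therefore
$$\mathbb E\big[e^{\theta\tilde I_t-(1+\epsilon)\theta I_t}\mid\text{past}\big]\le\exp\big(p_t(e^\theta+e^{-(1+\epsilon)\theta}-2)\big)\le1.$$
Iterating and applying Markov's inequality, (1) fails for this $k$ with probability at most $e^{-\theta b}=N^{-5}$. Sum over $k$. ∎

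The next statement is deterministic.

**Theorem 4.2.** *Suppose that $\emptyset$ and $Z$ are balanced. Every $e:Z\to[-1,1]$ that is constant on cells satisfies*
$$\sum_{t=1}^Ne(\tilde S_t)^2\le\Big(1+\frac1H\Big)\sum_{t=0}^{N-1}e(S_t)^2+(2b+3)\big(1+\mathrm{TV}(e)\big).$$

*Proof.* For $I\subset Z$, write $N(I)=\#\{0\le t<N:S_t\in I\}$ and $\tilde N(I)=\#\{1\le t\le N:\tilde S_t\in I\}$. Let $I=D'\setminus D$, where $D\subset D'$ are balanced. We claim that
$$\tilde N(I)\le(1+1/H)N(I)+2b+3.\tag{3}$$

We may assume $\tilde N(I)>0$. Let $k$ be the *first* time at which $\tilde S_k\in I$. Then $I$ is the disjoint union of $J_k(D)$ and $J_k(D')$. Adding the two inequalities (1) gives
$$\tilde N(I)-1\le(1+1/H)(N(I)+1)+2b,$$
where the extra $1$ on the right accounts for $S_N$. This proves (3).

For $u\in(0,1)$, let $m(u)$ be the number of maximal intervals of $Z$ that make up $\{e^2>u\}$. Each is a union of consecutive cells, so (3) applies to it. Counting endpoints gives
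$$\int_0^1m(u)\,du=\tfrac12\big(e(\min Z)^2+e(\max Z)^2+\mathrm{TV}(e^2)\big)\le1+\mathrm{TV}(e).$$
Sum (3) over these intervals and integrate over $u$. ∎

## 5 Risk of the Value Function Estimator

The following bound allows mis-specification. If $V^*$ has the assumed shape, we may take $f=V^*$, and the last term vanishes.

**Theorem 5.1.** *Let $f=\phi\circ s$, where $\phi:\mathbb R\to[0,1]$ is nondecreasing in the monotone version and has $\mathrm{TV}(\phi)\le B$ in the bounded variation version. For every kernel and every initial law,*
$$\mathbb E\|\hat V-f\|_N^2\le C\left[\Big(\frac{BH^2}{N}\Big)^{2/3}+\frac{BH^2\log N}{N}+H^2\,\mathbb E\|Tf-f\|_N^2\right].$$

The noise is controlled by an elementary form of the taut string energy bound; compare Lifshits and Setterqvist (2015). Its proof is in Appendix A.

**Lemma 5.2.** *Let $\xi_1,\dots,\xi_N$ be independent and centered, with $|\xi_i|\le1$, and let $\lambda\ge1$. There is a random vector $w$ with $\mathbb E\sum_iw_i^2\le16(N/\lambda^2+1)$ such that, for all $e\in[-1,1]^N$,*
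$$\sum_i\xi_ie_i\le\sum_iw_ie_i+3\lambda\big(1+\mathrm{TV}(e)\big).$$

*Proof of Theorem 5.1.* We first reduce to step functions. Let $v(z)$ be the variation of $\phi$ on $(-\infty,z]$. On each nonempty interval $\{j/N\le v<(j+1)/N\}$, replace $\phi$ by one of its values there. This preserves the shape assumption, changes $f$ by at most $1/N$, and changes $Tf-f$ by at most $2/N$. The resulting error of order $H^2/N^2$ is absorbed in the bound. We may thus assume that $\phi$ has at most $BN+1$ pieces.

Together with $\emptyset$ and $\mathbb R$, the boundaries of the pieces define at most $2N^2$ deterministic cuts. By Lemma 4.1, all of them are balanced on an event of probability at least $1-2N^{-2}$. The complement contributes at most $2N^{-2}$ to the risk.

On this event, $\phi$ is constant on cells, and so is $e=\hat g-\phi$. Define $h\in\mathcal G$ by giving each block the value of $\phi$ on its occupied cell. Then $h(S_t)=\phi(S_t)$ for $t<N$ and $\mathrm{TV}(h)\le B$. Moreover, $h$ is nondecreasing if $\phi$ is.

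Put
$$y_t=r(X_t)+\gamma\hat g(\tilde S_{t+1}),\qquad\xi_t=\gamma\big(f(\tilde X_{t+1})-Pf(X_t)\big),\qquad\beta_t=(Tf-f)(X_t).$$
Then $\hat g(S_t)-y_t=e(S_t)-\gamma e(\tilde S_{t+1})-\xi_t-\beta_t$. With $Q=\sum_{t<N}e(S_t)^2$, inequality (2) becomes
$$Q-\gamma\sum_{t<N}e(S_t)e(\tilde S_{t+1})\le\sum_{t<N}(\xi_t+\beta_t)e(S_t)+\mathrm{pen}(h)-\mathrm{pen}(\hat g).\tag{4}$$
By Theorem 4.2 and the inequality $2pq\le p^2+q^2$,
$$\sum_{t<N}e(S_t)e(\tilde S_{t+1})\le\Big(1+\frac1{2H}\Big)Q+(b+2)\big(1+\mathrm{TV}(e)\big).$$

Given the path $X$, the $\xi_t$ are independent, centered and bounded by one. Sort them by the scores $S_t$, which are functions of the path, and apply Lemma 5.2 conditionally on the path. Since $1-\gamma(1+1/(2H))\ge1/(2H)$, we obtain
$$\frac Q{2H}\le\sum_{t<N}(w_t+\beta_t)e(S_t)+\Big[\Lambda\big(1+\mathrm{TV}(e)\big)+\mathrm{pen}(h)-\mathrm{pen}(\hat g)\Big].$$

The bracket is at most $3B\Lambda$. In the monotone version this holds because $\mathrm{TV}(e)\le2$. In the other version it holds because $\mathrm{TV}(e)\le\mathrm{TV}(\hat g)+B$. The sum is at most $Q/(4H)+2H\sum_t(w_t^2+\beta_t^2)$. Hence
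$$Q\le8H^2\sum_{t<N}(w_t^2+\beta_t^2)+12HB\Lambda.$$
Divide by $N$ and take expectations. The result follows because
$$H^2/\lambda^2=HB\lambda/N=(BH^2/N)^{2/3}.\qquad∎$$

**Remark 5.3.** If $V^*$ is convex, one may finish by projecting $\hat V$ onto the convex functions in $\|\cdot\|_N$. This gives a convex estimator and cannot increase the error.

## 6 Minimax Rates for One and Two Copies

**Theorem 6.1.** *There is a universal $N_0$ such that the following hold for $\gamma\ge1/2$ and $N_0\le N\le n\le\infty$.*

*i.) With two copies, both $R=R_2(N,n)$ and $R=R_2^{\rm cvx}(N)$ satisfy*
$$c\min\Big\{1,\frac{H^2}N\Big\}^{2/3}\le R\le C\Big[\Big(\frac{H^2}N\Big)^{2/3}+\frac{H^2\log N}N\Big].$$

*ii.) With one copy, $R_1^{\rm cvx}(N)\ge c$ and*
$$c\min\Big\{1,\frac{\log n}N\Big\}^{2/3}\le R_1(N,n)\le C\min\Big\{1,\frac{H^2\log n}N\Big\}^{2/3}.$$

*All the lower bounds hold already for finite irreducible chains. Those in ii.) persist if the estimator observes $2N$ steps.*

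The bounds in i.) match in both $N$ and $H$ once $N\ge H^2\log^3N$. Those in ii.) match for fixed $\gamma$; we do not determine the sharp dependence on $H$ there. The upper bound in ii.) also shows that a constant risk requires exponentially many scores.

The upper bound in i.) is Theorem 5.1, and the one in ii.) is proved in Appendix A. The lower bounds use two observations.

First, suppose that $r=V_0-\gamma P_0V_0$. Then the value function under a kernel $P$ is $V_0+U$, where $U$ is the unique bounded solution of
$$U=\gamma(P-P_0)V_0+\gamma PU.\tag{5}$$

Second, geometric spacing turns monotone sequences into convex ones, as in Bellec (2018).

**Lemma 6.2.** *Consider finitely many strictly increasing functions from $\{1,\dots,m\}$ to $[0,1]$. The $m$ points can be placed in $[0,1]$ so that all of these functions extend to convex increasing functions from $[0,1]$ to $[0,1]$.*

*Proof.* Choose $\eta\in(0,1)$ smaller than every increment, and place $i$ at $1-\eta^i$. The slope between $i$ and $i+1$ lies between $\eta^{1-i}/(1-\eta)$ and $\eta^{-i}/(1-\eta)$, so the slopes are nondecreasing. Interpolate linearly and rescale the domain. ∎

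### 6.1 The Lower Bound for Two Copies

We use Assouad's method. Let $k=\lceil(N/H^2)^{1/3}\rceil$ and $\delta=1/(12Hk)$. The $2k\le N$ states are the pairs $(i,j)\in\{0,1\}\times\{1,\dots,k\}$, ordered lexicographically. The initial law is uniform.

For $\omega\in\{\pm1\}^k$, the kernel $P_\omega$ moves from $(i,j)$ as follows. The new first coordinate is Bernoulli with mean $\frac12+\delta\omega_j$. Independently, the second coordinate is kept with probability $\gamma$ and is otherwise redrawn uniformly. Let $P_0$ be the kernel with $\delta=0$, and put
$$V_0(i,j)=\frac i2+\frac{2j-1}{4k},\qquad r=V_0-\gamma P_0V_0.$$

Write $j_t$ for the second coordinate of $X_t$. The solution of (5) is
$$U_\omega(j)=\frac{\gamma\delta}2\sum_{t\ge0}\gamma^t\,\mathbb E[\omega_{j_t}\mid j_0=j].$$
Since $|U_\omega|\le1/(24k)$, every value function is strictly increasing with values in $[0,1]$. By Lemma 6.2, the same family serves for the convex problem. Reversing the sign of $\omega_j$ changes $U_\omega(j)$ by at least
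$$\gamma\delta/(1-\gamma^2)\ge\Delta:=\delta H/3.$$

Condition on all the observed second coordinates, whose law does not depend on $\omega$. Let $n_j=\#\{t<N:j_t=j\}$. The data depend on $\omega_j$ only through $2n_j$ Bernoulli variables. Each contributes a Kullback–Leibler divergence of at most $18\delta^2$ between the two signs. By Pinsker's inequality, the two laws are at total variation distance at most $\delta\sqrt{18n_j}$.

Let $\hat U_j$ be the average of $\hat V-V_0$ over the visits counted by $n_j$. The loss is at least $\sum_j(n_j/N)(\hat U_j-U_\omega(j))^2$. Averaging over $\omega$ and pairing the two signs of each $\omega_j$, the risk is at least
$$\frac{\Delta^2}4\,\mathbb E\sum_j\frac{n_j}N\big(1-\delta\sqrt{18n_j}\big).$$
Since $\mathbb P(j_t=j_{t'})\le\gamma^{|t-t'|}+1/k$, we have $\mathbb E\sum_jn_j^2/N\le2H+N/k$. Also, $18\delta^2(2H+N/k)\le1/4$. By Jensen's inequality, the risk is at least $\Delta^2/8=c/k^2$. ∎

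### 6.2 The Lower Bound for One Copy

The chain will run the probabilistic bisection of Horstein (1963). From its path, one cannot tell whether the jump that it is locating exists.

It suffices to treat finite $n$. Put
$$k=\lceil(N/\log n)^{1/3}\rceil,\qquad m=\lceil N/k\rceil,\qquad M=\lceil\sqrt n\,\rceil,\qquad\delta=\frac1{4k}.$$
For $q\in\{0,\dots,M\}$ and $\vartheta\in\{1,\dots,M\}$, let $\sigma(q,\vartheta)=1$ if $q\ge\vartheta$, and $-1$ otherwise.

**States.** A *record* $h$ is a word of at most $km$ pairs $(u,y)\in\{\pm1\}^2$. A *query* is a pair $(h,u)$ with $|h|<km$ and $u=\pm1$. Its *stage* is $j=\lfloor|h|/m\rfloor+1$.

The *probe* $q(h)$ is defined recursively. Let $z_1,\dots,z_i$ be the products $uy$ recorded so far in the current stage, and let $q_1,\dots,q_i$ be the probes used for them. Put
$$W_i(\vartheta)=\prod_{l\le i}\big(1+\delta z_l\,\sigma(q_l,\vartheta)\big).$$
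Let $q(h)=q_{i+1}$ be the smallest $q$ such that
$$\Big|\sum_\vartheta W_i(\vartheta)\sigma(q,\vartheta)\Big|\le\max_\vartheta W_i(\vartheta).\tag{6}$$
Such a $q$ exists, because the sum passes from negative to positive in steps of size $2W_i(q)$.

**Transitions.** Fix $\theta\in\{1,\dots,M\}^k$. The chain starts at the empty record. A record $h$ moves to $(h,u)$ with $u$ uniform, except that a record of length $km$ returns to the empty record. A query $(h,u)$ of stage $j$ appends $(u,y)$ to $h$ with probability
$$\tfrac12\big(1+\delta\,uy\,\sigma(q(h),\theta_j)\big).$$
Call this kernel $P_\theta$. Let $P_0$ be the kernel on the same states in which $y$ is uniform. All of these chains are finite and irreducible.

**Scores and values.** Records ending in $y=1$ have the highest score and $V_0=1$. All other records have the lowest score and $V_0=0$. Queries lie in between, ordered lexicographically by $(j,u,u\,q(h))$. On the $l$th of the $2k$ groups $(j,u)$, put $V_0=l/(2k+1)$. There are at most $2k(M+1)+2$ scores, which is at most $n$ when $n$ is large.

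Let $r=V_0-\gamma P_0V_0$. The solution of (5) is zero on records, and on queries it is
$$U_\theta(h,u)=\tfrac12\gamma\delta\,u\,\sigma(q(h),\theta_j).$$
Indeed, this expression averages to zero over $u$. It is nondecreasing in $u\,q(h)$, and $\gamma\delta<1/(2k+1)$. Hence $V_\theta=V_0+U_\theta$ is a nondecreasing function of the score with values in $[0,1]$.

At least a third of $X_0,\dots,X_{N-1}$ are queries. Thus, on every path and for every $\theta$,
$$\|V_\theta-V_0\|_N^2\ge\gamma^2\delta^2/12=:4\rho^2.\tag{7}$$

**Indistinguishability.** Give the estimator the first $2km\ge2N$ steps. Let $\mathbb P_0$ be their law under $P_0$, and let $\bar{\mathbb P}$ be their law when $\theta$ is uniform. Under $\mathbb P_0$, the likelihood ratio $d\bar{\mathbb P}/d\mathbb P_0$ is a product of $k$ independent copies of $\bar W_m$, where $\bar W_i=M^{-1}\sum_\vartheta W_i(\vartheta)$.

The sequence $\bar W_i$ is a martingale, and $\mathbb E_0W_i(\vartheta)^2=(1+\delta^2)^i$. By (6),
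$$\mathbb E_0(\bar W_{i+1}-\bar W_i)^2\le\frac{\delta^2}{M^2}\sum_\vartheta\mathbb E_0W_i(\vartheta)^2=\frac{\delta^2(1+\delta^2)^i}M.$$
Summing over $i$ gives $\mathbb E_0\bar W_m^2\le1+e^{\delta^2m}/M$. Therefore
$$\chi^2(\bar{\mathbb P},\mathbb P_0)\le\exp\big(ke^{\delta^2m}/M\big)-1.$$
Here $k\le2n^{1/3}$ and $\delta^2m\le(1+\log n)/16$, so the right side tends to zero as $n\to\infty$. For $n\ge N_0$, the total variation distance is thus at most $1/2$.

Let $A=\{\|\hat V-V_0\|_N<\rho\}$. Then $\mathbb P_0(A^c)+\bar{\mathbb P}(A)\ge1/2$. By (7), the risk is at least $\rho^2/4\ge c/k^2$ under $P_0$ or under some $P_\theta$. This proves the lower bound on $R_1(N,n)$.

**The convex case.** Choose $n$ with $\log n\ge N$, so that $k=1$. List the queries as $x_1,\dots,x_p$ in nondecreasing order of score. Let $\psi=l/p$ at $x_l$ and at both records that can follow it, and let $\psi=0$ at the empty record. Then $(P_\theta-P_0)\psi=0$.

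Replace $V_0$ by $0.9V_0+0.1\psi$ in the definition of $r$. By (5), the value functions become $0.9V_0+0.1\psi$ and $0.9V_\theta+0.1\psi$. Order the states by taking the low records, then the queries, then the high records, each in order of $\psi$. On queries, $V_0$ and $V_\theta$ lie in $[5/24,19/24]$, so all the new value functions are strictly increasing. Lemma 6.2 makes them convex. The laws of the data are unchanged, and (7) loses only a factor $0.81$. ∎

## 7 Extensions

We consider two ways of adding coordinates. Lipschitz coordinates can be absorbed into the score. A second coordinate that carries only an order cannot.

**Lipschitz coordinates.** The next rate is the classical one for Lipschitz regression in $d$ variables, although no continuity is assumed in the first variable.

**Corollary 7.1.** *Let $\mathcal X=\mathbb R\times[0,1]^{d-1}$. Suppose that $V^*(x_1,x')$ has variation at most $2$ in $x_1$ and is $1$-Lipschitz in $x'$ for the sup norm. With two copies, there is an estimator satisfying $\mathbb E\|\hat V-V^*\|_N^2\le C_{d,\gamma}N^{-2/(d+2)}$ on every such chain.*

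*Proof.* Let $m=\lceil N^{1/(d+2)}\rceil$, and divide $[0,1]^{d-1}$ into $m^{d-1}$ equal cubes with centers $c_i$. For $x'$ in the $i$th cube, put $s(x)=4i+\arctan x_1$ and $f(x)=V^*(x_1,c_i)$. Then $f=\phi\circ s$ with $\mathrm{TV}(\phi)\le B=4m^{d-1}$. Also, $\|f-V^*\|_\infty\le1/m$, and hence $\|Tf-f\|_\infty\le2/m$. Theorem 5.1 applies once $B\le N$, and smaller $N$ are absorbed in the constant. ∎

**Two orders.** In the next theorem the estimator knows the exact transition law at every visited state. It can therefore generate any number of copies for itself.

**Theorem 7.2.** *Let $\gamma\ge1/2$ and $L\ge1$. There are a countable set $\mathcal X\subset\mathbb R^2$, a reward, an initial state and two families of kernels $\mathcal P_1,\mathcal P_2$ with the following properties.*

*i.) Under every kernel in $\mathcal P_i$, the value function is a nondecreasing function of the coordinate $x_i$ alone, with values in $[0,1]$.*

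*ii.) Give a possibly randomized estimator the entire infinite path and, for every $t$, the exact law of the next $L$ steps from $X_t$. For every $N\ge2$,*
$$\sup_{\mathcal P_1\cup\mathcal P_2}\mathbb E\|\hat V-V^*\|_N^2\ge c\,\gamma^{2L}/L^3.$$

By Theorem 5.1, each family on its own can be estimated at rate $N^{-2/3}$ from two copies.

*Proof.* Both coordinates will run a bisection, of which only one is real.

For a finite or infinite word $a$ of signs, put $x(a)=\sum_la_l2^{-l}$. This map is injective on finite words, where it takes values in $(-1,1)$. Let $\theta$ be an infinite word that is not eventually constant. Put $\sigma_\theta(a)=1$ if $x(a)<x(\theta)$, and $-1$ otherwise. If $a$ is a prefix of $\theta$, then $\sigma_\theta(a)$ is the next letter of $\theta$.

A state consists of a *type* and two finite words $a^1,a^2$ of equal length. The types are:

- a hub;
- two queries $\mathsf q^u$, with $u=\pm1$;
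- corridor types $\mathsf c_l^u$, with $u\in\{-1,0,1\}$ and $1\le l\le L$;
- payoffs $\mathsf p^y$, with $y\in\{-1,0,1\}$.

For the kernel in $\mathcal P_i$ with parameter $\theta$, write $\sigma=\sigma_\theta(a^i)$. The type moves as follows.

| From | To |
|---|---|
| hub | $\mathsf q^{1}$ or $\mathsf q^{-1}$, each with probability $1/2$ |
| $\mathsf q^u$ | $\mathsf c_1^u$ or $\mathsf c_1^0$, each with probability $1/2$ |
| $\mathsf c_l^u$ with $l<L$ | $\mathsf c_{l+1}^u$ |
| $\mathsf c_L^u$ | $\mathsf p^{u\sigma}$ |
| $\mathsf p^y$ | hub |

The words change only on leaving $\mathsf c_L^u$. At that step, $\sigma$ is appended to $a^i$. The other word receives $\sigma$ if $u\ne0$ and $-\sigma$ if $u=0$. The chain starts at the hub with empty words.

Let $\kappa=1/(6L+9)$. Put $V_0(\mathsf p^y)=(1+y)\kappa$, and give the other $3L+3$ types the values $4\kappa,6\kappa,\dots,(6L+8)\kappa$ in any order. Let $r=V_0-\gamma P_0V_0$, where $P_0$ is the kernel on types given by the table with $\sigma=0$. The solution of (5) vanishes at hubs and payoffs, and elsewhere it is
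$$U(\mathsf c_l^u)=\kappa\gamma^{L-l+1}u\sigma,\qquad U(\mathsf q^u)=\tfrac12\kappa\gamma^{L+1}u\sigma.\tag{8}$$

If a state's type has rank $m$ in the order of $V_0$, place the state at
$$\big(2m-v\,x(a^1),\ 2m-v\,x(a^2)\big).$$
Here $v=u$ for queries and corridors with $u\ne0$, and $v=1$ otherwise. Distinct states receive distinct points. Within a type, (8) is a nondecreasing function of the $i$th coordinate. Since $|U|\le\kappa$ and $U$ vanishes at payoffs, the order between types is preserved. This proves i.).

For ii.), give $\theta$ independent uniform letters. A round from hub to hub is described by the sign of the query, whether corridor $0$ is taken, and the letter appended to $a^1$. Draw these triples independently and uniformly. They determine a path and two infinite words $a^1_\infty,a^2_\infty$. For each $i$, the pair (path, $a^i_\infty$) has exactly the law of (path, $\theta$) in family $i$. We have thus coupled the two models so that they share one path.

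The two coupled kernels also give the same $L$-step law from every state on this path. They differ only at corridor exits. Within $L$ steps, an exit can be crossed only from a state already in that corridor. That transition is deterministic, and under both kernels it is the one the path makes. The estimator therefore receives the same input in both models.

Let $V_1$ and $V_2$ be the two value functions. In a round that takes corridor $0$, the two models have opposite values of $\sigma$. By (8), $V_1$ and $V_2$ then differ by $\kappa\gamma^{L+1}$ at the query. Such a round has probability $1/2$, and at least $N/(2L+6)$ of the first $N$ states are queries. Hence
$$\frac12\sum_{i=1}^2\mathbb E\|\hat V-V_i\|_N^2\ge\frac14\,\mathbb E\|V_1-V_2\|_N^2\ge\frac{\kappa^2\gamma^{2L+2}}{16(L+3)}.\qquad∎$$

**Remark 7.3.** Transience is not essential. For a given $N$, send every payoff whose words have length $N$ back to the initial state. This gives finite chains with one recurrent class and the same values. The bound remains valid for an estimator that sees $X_0,\dots,X_N$ and the $L$-step laws from these states.

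## A Proof Details

*Proof of Lemma 5.2.* Divide the indices into successive runs, ending a run as soon as its sum reaches $\lambda$ in absolute value. On each completed run, let $w$ be the average of $\xi$ over that run. On the final incomplete run, let $w=0$.

The sum over a completed run is at most $2\lambda$ in absolute value. All partial sums of $\xi-w$ are therefore bounded by $3\lambda$. Summation by parts gives the stated inequality.

Let $K$ be the number of completed runs. Martingale increments between bounded stopping times are orthogonal, so $\lambda^2\,\mathbb EK\le N$.

Let $\ell$ be the length of a run, with $\ell=\infty$ if it is not completed. Given the past at the start of the run, Hoeffding's maximal inequality yields $\mathbb P(\ell\le m)\le2e^{-\lambda^2/(2m)}$. Hence, conditionally,
$$\mathbb E[1/\ell]\le\int_0^\infty2e^{-\lambda^2u/2}\,du=4/\lambda^2.$$
A run contributes at most $4\lambda^2/\ell$ to $\sum_iw_i^2$, and at most $K+1$ runs are started. Thus $\mathbb E\sum_iw_i^2\le16(\mathbb EK+1)$. ∎

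*Proof of the upper bound in Theorem 6.1 ii.).* We may assume $H^2\log n\le N$. Run the monotone version with $S_{t+1}$ in place of $\tilde S_{t+1}$, allowing all cuts. Write $V^*=\phi\circ s$, $e=\hat g-\phi$ and $Q=\sum_{t<N}e(S_t)^2$.

As in Lazaric et al. (2012), the time shift gives $\sum_{t<N}e(S_{t+1})^2\le Q+1$. The derivation of (4) then yields
$$\frac QH\le\frac12+\sum_{t<N}\xi_te(S_t),\qquad\xi_t=\gamma\big(V^*(X_{t+1})-PV^*(X_t)\big).\tag{9}$$

For an interval $I$ of the score set, put $\Xi(I)=\sum_{t<N}\xi_t\mathbf 1_I(S_t)$. For every real $\theta$, the variable $\exp(\theta\,\Xi(I)-\theta^2N(I)/2)$ has mean at most one. Take a union bound over the at most $n^2$ intervals and the $N$ positive values of $N(I)$. With probability at least $1-2N^{-2}$,
$$\Xi(I)^2\le10N(I)\log n\qquad\text{for all }I.$$

Let $m=(H^2N^2\log n)^{1/3}$. Scan the scores from the left, extending an interval until the next score would bring its count above $m$, and make that score a singleton. This produces at most $2N/m+1$ intervals, each of which is a singleton or has $N(I)\le m$.

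Let $w_t=\Xi(I)/N(I)$ when $S_t$ lies in the interval $I$. Then
$$\sum_tw_t^2\le10(2N/m+1)\log n.$$
The sums of $\xi_t-w_t$ over initial segments of the score set are bounded by $2\sqrt{10m\log n}$. Since $\mathrm{TV}(e)\le2$, summation by parts gives
$$\sum_t\xi_te(S_t)\le\sum_tw_te(S_t)+6\sqrt{10m\log n}.$$
Substituting in (9) and using $\sum_tw_te(S_t)\le Q/(2H)+(H/2)\sum_tw_t^2$, we find
$$Q\le CH^2(N/m+1)\log n+CH\sqrt{m\log n}\le CN\Big(\frac{H^2\log n}N\Big)^{2/3}.$$
The exceptional event adds at most $2N^{-2}$ to the risk. ∎

## B Examples

**Example B.1.** Theorem 4.2 fails if all cuts are allowed. Let the state carry an open interval $(a,a')$ with trisection points $z^-<z^+$. With equal probabilities, the next state has score $z^-$ and interval $(z^-,z^+)$, or score $z^+$ and interval $(z^+,a')$. Start with score $0$ and interval $(0,1)$.

The scores on the path increase strictly to a limit $z_\infty$. Whenever the path chooses $z^-$ and the second copy chooses $z^+$, the score of the second copy is at least $z_\infty$. The monotone function $\mathbf 1\{z\ge z_\infty\}$ therefore vanishes on the whole path, yet it equals one on asymptotically a quarter of the second copies.
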